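# CONVERGENCE OF PICARD ITERATED WASSERSTEIN GRADIENT FLOWS VIA PINSKER'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein gradient flow of the smoothed KL divergence carries a latent distribution to the standard Gaussian, and it can be computed by semi-implicit Picard iteration. Narayanan et al. (2026) show that the iterates converge exponentially fast whenever the initial distribution has a second moment. Their argument differentiates the velocity field in both the state and the law, and then passes through a sequence of $L^r$ spaces. We give a short proof that stays in $L^2$ and never differentiates the field. We write the field as the mean residual of a posterior sample. Once the residual is clipped, Pinsker's inequality makes the field Lipschitz, and the clipping error is a Gaussian tail. This recovers the theorem with its original hypothesis and constants. It also gives uniqueness, allows an arbitrary starting trajectory, and lowers the iteration threshold from $O(dT^2)$ to $O(\sqrt d\,T+T^2)$.

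## 1 INTRODUCTION

An autoencoder can serve as a one-step generator if its latent distribution is Gaussian. The PC-VAE algorithm of Narayanan et al. (2026) enforces this by moving the latents along a Wasserstein gradient flow (WGF), which it learns by Picard iteration on whole trajectories. The central guarantee for the algorithm, their Theorem 2, is that the iterates converge to the flow at an explicit rate.

The textbook Picard argument does not apply, because the velocity field is not Lipschitz on $L^2$. The original proof instead bounds the $L^r$ distance between two velocities by the $L^u$ distance between the states, for $u>r$. This bound requires moment estimates for the Hessian of the smoothed log-density and a formula for the derivative of the score with respect to the law. Each use of it loses integrability, so $n$ iterations need $n$ exponents, and identifying the limit needs a further interpolation argument. This suggests a question:

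> Can convergence be proved in a single norm, without any derivative of the velocity field?

We show that it can, using two observations.

a) The nonlinear part of the field is a conditional mean under an explicit law, made of a particle, its noisy observation and a posterior sample. The KL divergence between two such laws is at most the squared $L^2$ distance between the states.

b) The quantity being averaged is exactly standard Gaussian, whatever the state. It can therefore be clipped at a cost that is uniform over all states.

This note contributes the following.

- We prove Theorem 2 at full strength from two short lemmas (Section 4 and Appendix B). Beyond basic measure theory, the only outside result used is Pinsker's inequality.
- We obtain a better dependence on the dimension by changing the clipping radius (Corollary 3).
- As a complement, we prove the companion result that the flow converges to the Gaussian (Theorem 1), without semigroup calculus. The proof of Theorem 2 does not use this part.

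## 2 RELATED WORKS

**Smoothed KL flows.** Theorems 1 and 2 are due to Narayanan et al. (2026), and we keep their numbering. Theirs is the only earlier proof of Theorem 2 that we know. The arXiv version of their paper also gives an $L^2$ modulus of continuity for the field (Lemma H.1 there), which is the closest earlier statement to our Lemma B.1. They use it to study inexact updates, and still prove Theorem 2 through increasing moment exponents. Gradient flows of mollified entropies appear earlier in blob methods (Carrillo et al., 2019) and in variational inference, where Huix et al. (2024) prove a descent lemma whose constant depends on the number of particles.

**Techniques.** Each of our tools has a history. The exchangeability of a signal and a posterior sample, or *replica*, is known as the Nishimori identity (see Lelarge & Miolane, 2019). Lacker (2018) uses relative entropy and Pinsker's inequality in a fixed point argument for McKean–Vlasov diffusions. There the entropy comes from the driving Brownian motion, whereas our dynamics are deterministic and it comes from the smoothing noise. Running Picard iteration with a Lipschitz bound plus a small additive error, tuned to the iteration count, is classical for the two-dimensional Euler equation (Marchioro & Pulvirenti, 1994). What we add is the clipped replica estimate that connects these tools.

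## 3 BACKGROUND AND MOTIVATION

Let $q=\mathcal N(0,I)$ on $\mathbb R^d$, with density $\varphi$. Throughout, $\mathbf z\sim q$ is independent of everything else, and $\mathbb E_{\mathbf z}$ averages over $\mathbf z$ alone. Fix $\epsilon\in(0,1)$ and set
$$a=1-\epsilon,\qquad \sigma=\sqrt{1-a^2},\qquad \kappa=a^2/\sigma^2 .$$
For $\mathbf x\sim p$, let $p_\epsilon$ be the density of $a\mathbf x+\sigma\mathbf z$. The smoothed KL functional is $\mathcal F(p)=D_{\rm KL}(p_\epsilon\|q)$. With $g(x,p)=\mathbb E_{\mathbf z}[\nabla\log p_\epsilon(ax+\sigma\mathbf z)]$, its WGF is
$$\frac{d\mathbf x_t}{dt}=-a^2\mathbf x_t-a\,g(\mathbf x_t,p_t),\qquad p_t=\mathrm{Law}(\mathbf x_t).\tag{1}$$
The semi-implicit Picard iterates are
$$\mathbf x^{n+1}_t=e^{-a^2t}\mathbf x_0-a\int_0^te^{-a^2(t-s)}g\big(\mathbf x^n_s,\mathrm{Law}(\mathbf x^n_s)\big)\,ds.\tag{2}$$
A fixed point of (2) is the same thing as a solution of (1) in integral form.

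All states live on one probability space $(\Omega,P)$. We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\mathbb E|U|^2)^{1/2}$. For a process, put
$$\|U\|_t=\Big(\mathbb E\sup_{0\le s\le t}|U_s|^2\Big)^{1/2}.$$
The continuous processes on $[0,T]$ with $\|U\|_T<\infty$ form a Banach space $\mathcal S_T$.

## 4 THE REPLICA REPRESENTATION

### 4.1 OUTLINE

We first rescale so that the noise has unit variance, and then express the field as an integral against a symmetric probability measure. Table 1 shows which parts of the original proof this replaces.

Table 1: The two proofs of Theorem 2.

| Step | Narayanan et al. (2026) | This note |
|---|---|---|
| Comparing two velocities | Hessian moments, derivative in the law, Gaussian integration by parts | Clipping and Pinsker's inequality |
| Iterating | Exponents $2n/j$, $j=1,\dots,n$ | One linear recursion in $L^2$ |
| Identifying the limit | Subsequence, Fatou's lemma in $L^4$, interpolation to $L^3$ | Continuity of the Picard map |

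### 4.2 MATHEMATICAL FORMULATION

**Rescaling.** For $U\in L^2(\Omega;\mathbb R^d)$, define
$$\rho_U(y)=\mathbb E\,\varphi(y-U),\qquad B(U)=-\mathbb E_{\mathbf z}\big[\nabla\log\rho_U(U+\mathbf z)\big].$$
If $\mathbf x\sim p$ and $U=a\mathbf x/\sigma$, then $p_\epsilon(\sigma y)=\sigma^{-d}\rho_U(y)$, so $g(\mathbf x,p)=-B(U)/\sigma$. In the variables $U^n=a\mathbf x^n/\sigma$, iteration (2) reads $U^{n+1}=\mathcal TU^n$, where
$$(\mathcal TU)_t=e^{-a^2t}\,\frac{a\mathbf x_0}{\sigma}+\kappa\int_0^te^{-a^2(t-s)}B(U_s)\,ds.\tag{3}$$

**The replica law.** Given $\omega\in\Omega$, observe $y=U(\omega)+\mathbf z$, and then draw $\omega'$ from the posterior given $y$. Writing $U=U(\omega)$ and $U'=U(\omega')$, the pair $(y,\omega')$ has law
$$Q_U^\omega(dy,d\omega')=\frac{\varphi(y-U)\,\varphi(y-U')}{\rho_U(y)}\,dy\,P(d\omega').\tag{4}$$
Since $-\nabla\rho_U(y)=\int(y-U')\varphi(y-U')\,P(d\omega')$, we have
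$$B(U)(\omega)=\int(y-U')\,dQ_U^\omega.\tag{5}$$
Let $Q_U=P(d\omega)\,Q_U^\omega$ be the law of the triple $(\omega,y,\omega')$. The density in (4) is symmetric in $\omega$ and $\omega'$. Hence
$$\text{under }Q_U,\ \text{ both }(\omega,\,y-U)\text{ and }(\omega',\,y-U')\text{ have law }P\otimes q.\tag{6}$$

## 5 MAIN THEORETICAL RESULTS

We begin with the companion result on the flow itself, proved in Appendix C.

**Theorem 1.** *If $D_{\rm KL}(p_0\|q)<\infty$, then the solution of (1) satisfies $\mathcal F(p_t)\le D_{\rm KL}(p_0\|q)/(2t)$ for all $t>0$, and $W_2(p_t,q)\to0$ as $t\to\infty$.*

**Proof Sketch of Theorem 1:** We keep the Lyapunov functional $D_{\rm KL}(p_t\|q)$ of Narayanan et al. (2026), but compute its decay along particle paths using Liouville's formula. The rate of decay is the relative Fisher information of $p_{t,\epsilon}$, which is at least $2\mathcal F(p_t)$. □

The main result concerns the iteration and is proved in Appendix B.

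**Theorem 2.** *Suppose $\mathbb E|\mathbf x_0|^2<\infty$, let $T>0$, and put $C=\frac{2(1-\epsilon)^2}{\sigma^2}\sqrt{2de}$. Then (1) has a unique solution $\mathbf x\in\mathcal S_T$ starting at $\mathbf x_0$. For every starting trajectory $\mathbf x^0\in\mathcal S_T$, in particular for $\mathbf x^0_t\equiv\mathbf x_0$, the iterates (2) satisfy*
$$\mathbb E\Big[\sup_{0\le t\le T}|\mathbf x^n_t-\mathbf x_t|^2\Big]^{1/2}\le\frac{2\sigma}{1-\epsilon}\,2^{-n}\tag{7}$$
*for all $n\ge4eC^2T^2$. In particular, the left side tends to $0$.*

**Proof Sketch of Theorem 2:** Clip the integrand of (5) to a ball of radius $R$. By (6), this changes $B$ by a Gaussian tail. By (4), $D_{\rm KL}(Q_U\|Q_V)\le\|U-V\|^2$, so Pinsker's inequality shows that the clipped field is $(1+\sqrt2R)$-Lipschitz. The usual Picard recursion, with $R$ of order $\sqrt{nd}$, then shows that the entire image of $\mathcal T^n$ has diameter at most $2^{1-n}$. Existence, uniqueness and (7) all follow from this bound. □

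A different choice of $R$ gives a threshold that is better in high dimension.

**Corollary 3.** *The bound (7) also holds for all $n\ge\max\{30\kappa T\sqrt d,\ (30\kappa T)^2\}$.*

For fixed $\epsilon$, accuracy $\delta\in(0,1)$ is therefore reached after $O(\sqrt d\,T+T^2+\log(1/\delta)+1)$ iterations. The earlier count was $O(dT^2+\log(1/\delta)+1)$.

## 6 CONCLUSIONS

The smoothed KL velocity field lies within a Gaussian tail of a Lipschitz field, uniformly on $L^2$. This follows from one entropy computation, and it reduces the convergence theorem behind PC-VAE to the classical Picard recursion.

**Limitations and Future Work.** We treat exact iterates only. The original proof passes through a bound of order $(CT)^n/\sqrt{n!}$ on successive differences. That bound is not part of the theorem, and we neither use nor reprove it. We do not know whether the threshold in Corollary 3 is optimal.

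## A AUXILIARY RESULTS

Theorem 2 uses only the first of these standard facts. The second is used for Corollary 3, and the third for Theorem 1.

**Lemma A.1** (Pinsker's inequality; Boucheron et al., 2013). *For probability measures $\mu,\nu$, the total mass of $|\mu-\nu|$ is at most $\sqrt{2D_{\rm KL}(\mu\|\nu)}$. Hence $|\int f\,d(\mu-\nu)|^2\le2R^2D_{\rm KL}(\mu\|\nu)$ for every measurable $\mathbb R^d$-valued $f$ with $|f|\le R$.*

**Lemma A.2** (Gaussian concentration; Boucheron et al., 2013). *For $u\ge0$, $\Pr(|\mathbf z|>\sqrt d+u)\le e^{-u^2/2}$.*

**Lemma A.3** (Bakry et al., 2014; Villani, 2003). *A smooth positive density $p$ with finite second moment satisfies the Talagrand and log-Sobolev inequalities*
$$W_2^2(p,q)\le2D_{\rm KL}(p\|q)\le\int|\nabla\log(p/q)|^2\,dp.$$
*Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.*

## B PROOF OF THEOREM 2

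**Notation.** For a clipping radius $R\ge0$, put
$$L=1+\sqrt2R,\qquad \eta=\big\|(|\mathbf z|-R)_+\big\|.$$
Here $(|\mathbf z|-R)_+$ is the distance from $\mathbf z$ to the centered ball of radius $R$. That ball contains the cube $[-r,r]^d$ with $r=R/\sqrt d$, so
$$\eta^2\le d\,\mathbb E(|\mathbf z_1|-r)_+^2=\frac{2d}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+r)^2/2}\,du\le d\,e^{-R^2/(2d)}.\tag{8}$$

**Lemma B.1.** *For all $U,V\in L^2(\Omega;\mathbb R^d)$ and $R\ge0$,*
$$\|B(U)\|\le\sqrt d,\qquad \|B(U)-B(V)\|\le L\|U-V\|+2\eta.$$

*Proof.* Let $\pi$ be the projection onto the ball of radius $R$. It is 1-Lipschitz and $|\pi|\le R$. Define
$$B_R(U)(\omega)=\int\pi(y-U')\,dQ_U^\omega.$$
By (5), Jensen's inequality and (6),
$$\|B(U)-B_R(U)\|\le\|\mathbf z-\pi(\mathbf z)\|=\eta.$$
The case $R=0$ is the first claim. For the second, it suffices to show that $B_R$ is $L$-Lipschitz.

By (4),
$$\log\frac{dQ_U^\omega}{dQ_V^\omega}=\log\frac{\varphi(y-U)}{\varphi(y-V)}+\log\frac{\varphi(y-U')}{\varphi(y-V')}-\log\frac{\rho_U(y)}{\rho_V(y)}.$$
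The first term on the right equals $\langle y-U,U-V\rangle+\frac12|U-V|^2$, and the second is the same expression with primes. By (6), each has mean $\frac12\|U-V\|^2$ under $Q_U$. Since $y$ has density $\rho_U$ under $Q_U$, we get
$$\int D_{\rm KL}(Q_U^\omega\|Q_V^\omega)\,P(d\omega)=\|U-V\|^2-D_{\rm KL}(\rho_U\|\rho_V)\le\|U-V\|^2.\tag{9}$$

Now split
$$B_R(U)-B_R(V)=\int\pi(y-U')\,d(Q_U^\omega-Q_V^\omega)+\int\big[\pi(y-U')-\pi(y-V')\big]\,dQ_V^\omega.$$
By Pinsker's inequality for each $\omega$, followed by (9), the first term has $L^2$ norm at most $\sqrt2R\,\|U-V\|$. The integrand of the second term has length at most $|U'-V'|$, and $\omega'\sim P$ under $Q_V$. By Jensen's inequality, that term has $L^2$ norm at most $\|U-V\|$. □

For $U\in\mathcal S_T$, formula (5) shows that $B(U_s)(\omega)$ is jointly measurable in $(s,\omega)$. The first bound of Lemma B.1 gives $\int_0^T|B(U_s)|\,ds\in L^2$. Thus $\mathcal T$ maps $\mathcal S_T$ into itself. Bounding the exponential in (3) by $1$ and using Minkowski's inequality, we obtain
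$$\|\mathcal TU-\mathcal TV\|_t\le\kappa\int_0^t\|B(U_s)-B(V_s)\|\,ds\le\kappa\int_0^t\big(L\|U-V\|_s+2\eta\big)\,ds.\tag{10}$$
Since $R$ is arbitrary and $\eta\to0$ as $R\to\infty$, the map $\mathcal T$ is continuous.

**Lemma B.2.** *If $n\ge4eC^2T^2$, then $\|\mathcal T^nU-\mathcal T^nV\|_T\le2^{1-n}$ for all $U,V\in\mathcal S_T$.*

*Proof.* Put $\Delta_j(t)=\|\mathcal T^jU-\mathcal T^jV\|_t$. The first inequality in (10) and the bound $\|B\|\le\sqrt d$ give $\Delta_1(t)\le2\kappa\sqrt d\,t$. Starting from this, induction with (10) gives, for every $R\ge0$ and $j\ge1$,
$$\Delta_j(t)\le\frac2L\left[\sqrt d\,\frac{(\kappa Lt)^j}{j!}+\eta\,\big(e^{\kappa Lt}-1\big)\right].$$
Since $n!\ge(n/e)^n$, it follows that
$$\kappa LT\le\frac n{2e}\quad\Longrightarrow\quad\Delta_n(T)\le\frac2L\Big[\sqrt d\;2^{-n}+\eta\,e^{n/(2e)}\Big].\tag{11}$$

Choose $R$ so that $L=\sqrt{8nd}$. Because $4eC^2T^2=32e^2d\kappa^2T^2$, the hypothesis on $n$ is exactly the condition $\kappa LT\le n/(2e)$. The inequality $(L/3-3)^2\ge0$ rearranges to $(L-1)^2\ge\frac89L^2-8$, so (8) gives
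$$\eta\le\sqrt d\,e^{-(L-1)^2/(8d)}\le\sqrt d\,e^{1-8n/9}.$$
As $\frac89-\frac1{2e}>0.7>\log2$, the bound (11) yields
$$\Delta_n(T)\le\frac{1+e}{\sqrt{2n}}\,2^{-n},$$
which is at most $2^{1-n}$ for $n\ge2$. If $n=1$, then directly $\Delta_1(T)\le2\kappa\sqrt d\,T\le\kappa LT<1$. □

**Proof of Theorem 2.** Let $n\ge4eC^2T^2$. For every $k\ge0$, Lemma B.2 gives
$$\|U^{n+k}-U^n\|_T=\|\mathcal T^nU^k-\mathcal T^nU^0\|_T\le2^{1-n}.$$
So $(U^n)$ is Cauchy in $\mathcal S_T$, and its limit $U$ satisfies $\|U-U^n\|_T\le2^{1-n}$. Continuity of $\mathcal T$ gives $\mathcal TU=U$, so $\mathbf x=\sigma U/a$ solves (1). Multiplying the error bound by $\sigma/a$ gives (7). Finally, by Lemma B.2 any two fixed points are within $2^{1-n}$ of each other for all large $n$, so they coincide. □

**Proof of Corollary 3.** Take $R=\sqrt d+2\sqrt n$. By Lemma A.2,
$$\eta^2=\int_0^\infty2u\Pr(|\mathbf z|>R+u)\,du\le e^{-2n}\int_0^\infty2u\,e^{-u^2/2}\,du=2e^{-2n}.$$
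Also $L=1+\sqrt{2d}+\sqrt{8n}\le5.25\max\{\sqrt d,\sqrt n\}$, so the hypothesis gives $\kappa LT\le5.25\,n/30<n/(2e)$. Then (11) yields $\Delta_n(T)\le\frac2L(\sqrt d+\sqrt2)\,2^{-n}\le2^{1-n}$. Apply this to $U^0$ and the fixed point. □

## C PROOF OF THEOREM 1

Write $\mathcal G(p)=D_{\rm KL}(p\|q)$. The entropy inequality $\frac14\mathbb E|\mathbf x_0|^2\le\mathcal G(p_0)+\log\mathbb E e^{|\mathbf z|^2/4}$ shows that $\mathbf x_0\in L^2$. Theorem 2 therefore gives a solution on every $[0,T]$, and these solutions agree by uniqueness. Put
$$\mathbf y_t=a\mathbf x_t+\sigma\mathbf z,\qquad w_t=\nabla\log(p_{t,\epsilon}/q),\qquad v_t(x)=-a\,\mathbb E_{\mathbf z}\,w_t(ax+\sigma\mathbf z),$$
so that (1) reads $\dot{\mathbf x}_t=v_t(\mathbf x_t)$.

**Regularity.** With $D=|y-a\mathbf x_t|$ and $k(r)=e^{-r^2/(2\sigma^2)}$, differentiating $p_{t,\epsilon}$ gives
$$w_t(y)=y-\frac{\mathbb E[(y-a\mathbf x_t)\,k(D)]}{\sigma^2\,\mathbb E\,k(D)}=\mathbb E[\,\mathbf y_t-\mathbf z/\sigma\mid\mathbf y_t=y\,].\tag{12}$$
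By bounded convergence, this is continuous in $(t,y)$. Since $k$ is decreasing, $\mathbb E[D\,k(D)]\le\mathbb ED\cdot\mathbb Ek(D)$. Hence $|w_t(y)|=O(1+|y|)$ uniformly for $t\le T$ (compare Polyanskiy & Wu, 2016). Differentiating the Gaussian kernel in $v_t$ gives
$$\nabla v_t(x)=-\frac{a^2}\sigma\,\mathbb E_{\mathbf z}\big[w_t(ax+\sigma\mathbf z)\,\mathbf z^\top\big].\tag{13}$$
So $v_t$ and $\nabla v_t$ are continuous in $(t,x)$ and grow at most linearly. It follows that $v$ generates a flow of $C^1$ diffeomorphisms $\Phi_t$, and that $\mathbf x_t=\Phi_t(\mathbf x_0)$. This paragraph uses only $\mathbf x\in\mathcal S_T$, so it also shows that the solution in Theorem 2 satisfies (1) in the classical sense.

**Dissipation.** Liouville's formula gives $p_t(\mathbf x_t)=p_0(\mathbf x_0)\exp(-\int_0^t\operatorname{div}v_s(\mathbf x_s)\,ds)$, and therefore
$$\log\frac{p_t}q(\mathbf x_t)=\log\frac{p_0}q(\mathbf x_0)+\int_0^t\big[\langle\mathbf x_s,v_s(\mathbf x_s)\rangle-\operatorname{div}v_s(\mathbf x_s)\big]\,ds.$$
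The integrand is $O(1+|\mathbf x_s|^2)$, so Fubini's theorem applies. By (13), the relation $a^2+\sigma^2=1$ and (12), the mean of the integrand is
$$-\mathbb E\big\langle a\mathbf x_s-\tfrac{a^2}\sigma\mathbf z,\ w_s(\mathbf y_s)\big\rangle=-\mathbb E\big\langle\mathbf y_s-\mathbf z/\sigma,\ w_s(\mathbf y_s)\big\rangle=-\mathbb E|w_s(\mathbf y_s)|^2.$$
The log-Sobolev inequality now gives
$$0\le\mathcal G(p_t)\le\mathcal G(p_0)-2\int_0^t\mathcal F(p_s)\,ds.\tag{14}$$

**Monotonicity.** For fixed $t$, write
$$\mathcal F(p_s)=D_{\rm KL}(p_{s,\epsilon}\|p_{t,\epsilon})+\mathbb E\log\frac{p_{t,\epsilon}}q(\mathbf y_s).$$
The left side of (9) is nonnegative, so after rescaling the first term lies between $0$ and $\kappa\|\mathbf x_s-\mathbf x_t\|^2=O(|s-t|^2)$. By the growth bounds and dominated convergence, the derivative of the second term at $s=t$ is
$$a\,\mathbb E\langle w_t(\mathbf y_t),v_t(\mathbf x_t)\rangle=-\mathbb E|v_t(\mathbf x_t)|^2\le0.$$
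Thus $\mathcal F(p_t)$ is nonincreasing, and (14) gives $2t\,\mathcal F(p_t)\le\mathcal G(p_0)$.

**Convergence in $W_2$.** This step follows Narayanan et al. (2026). Talagrand's inequality gives $W_2(p_{t,\epsilon},q)\to0$. The identities
$$\mathbb Ee^{i\langle\xi,\mathbf y_t\rangle}=e^{-\sigma^2|\xi|^2/2}\,\mathbb Ee^{i\langle a\xi,\mathbf x_t\rangle},\qquad \mathbb E|\mathbf y_t|^2=a^2\,\mathbb E|\mathbf x_t|^2+\sigma^2d$$
then show that the characteristic function and the second moment of $p_t$ converge to those of $q$. Lévy's continuity theorem and Lemma A.3 give $W_2(p_t,q)\to0$. □
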